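\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Shape of the Reduced Hannan Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Potential based no-regret dynamics approach the reduced Hannan set, where each player's maximal regret is exactly zero. This set contains all Nash equilibria and need not be convex. We show that it is contractible in every finite game, and a topological ball in generic games with at least three actions per player. The payoffs that it offers to a group of players may nevertheless form any connected polyhedron.
\end{abstract}

\section{Introduction}

A player has \emph{no regret} if her average payoff is at least what she would have earned by repeating any single action. When all players learn to remove their regrets, the empirical distribution of play approaches the \emph{Hannan set}, or set of coarse correlated equilibria. Many standard rules have a further property: in the long run they do not beat the best action either. Viossat and Zapechelnyuk \cite{VZ} show that both potential based no-regret dynamics and continuous fictitious play lead to the \emph{reduced Hannan set}, on which every player's maximal regret is exactly zero.\footnote{For potential based dynamics, which include regret matching, this builds on Hart and Mas-Colell \cite{HM01,HM03}.} Unlike their comparison of the limit sets of the two processes, this conclusion holds for any number of players.

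The reduced Hannan set lies between two sets of very different shapes. The Hannan set is a convex polytope. The set of Nash equilibria is generically finite, and often disconnected. The set in between is a union of faces of the Hannan polytope, one for each profile of best replies. What does it look like? In particular, can it fall into pieces, so that the requirement of zero regret separates one equilibrium from another?

We show that this never happens. In every finite game the reduced Hannan set is contractible: it is connected, and has no holes in any dimension (Theorem \ref{thm:contr}). In generic games with at least three actions per player, it is homeomorphic to a closed ball (Theorem \ref{thm:ball}). For a generic $m_1\times m_2$ game with $m_1,m_2\ge3$ there are only two possibilities. Either the Hannan set is a single point, or the reduced Hannan set is a ball of dimension $m_1m_2-3$. Both results come from looking at the game together with the games obtained by reversing the preferences of some players.

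The geometry of the set is much less constrained than its topology. The payoffs that it gives to a group of players can be any connected finite union of polytopes, and nothing else (Theorem \ref{thm:pay}). Connectedness also has a consequence for learning. An inspection of the single face associated with a pure equilibrium can suffice to prove that all potential based dynamics reach this equilibrium (Corollary \ref{cor:conv}).

To our knowledge, the topology of the reduced Hannan set has not been studied before. The closest work is by Anagnostides and Zheng \cite{AZ}, who call its elements information-value-free coarse correlated equilibria and study their computation. They show that approximate ones are found by no-regret learning, while the high-precision problem is in the class CLS and is at least as hard as linear complementarity with a P-matrix. The position of Nash equilibria in the correlated equilibrium polytope is examined in \cite{Nau}. Theorem \ref{thm:pay} is the counterpart of known characterizations for correlated equilibria, which yield all polytopes \cite{LSV}, and for Nash equilibria, which yield all nonempty compact semi-algebraic sets \cite{Levy,VV}.

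Section \ref{sec:prel} fixes notation. Section \ref{sec:top} presents the topological results and their applications, and Section \ref{sec:pay} deals with payoffs. Theorem \ref{thm:ball} is proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

Let $\Gamma$ be a game with set of players $N=\{1,\dots,n\}$, finite action sets $A_i$, and payoff functions $u_i:A\to\R$, where $A=\prod_iA_i$. A \emph{correlated action} is an element $z$ of the simplex $\Delta(A)$. We identify a profile of pure or mixed actions with the corresponding product distribution. The \emph{regret} of player $i$ for action $k\in A_i$ and her \emph{maximal regret} are
\[
R_{i,k}(z)=\sum_{a\in A}z(a)\,[u_i(k,a_{-i})-u_i(a)],\qquad v_i(z)=\max_{k\in A_i}R_{i,k}(z).
\]
These formulas make sense on all of $\R^A$. If $x$ is a product distribution with marginals $x_i$, then
\begin{equation}\label{eq:prod}
\sum_{k\in A_i}x_i(k)R_{i,k}(x)=0 .
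\end{equation}
The \emph{Hannan set} and the \emph{reduced Hannan set} are
\[
H=\{z\in\Delta(A): v_i(z)\le0\ \ \forall i\},\qquad H_R=\{z\in\Delta(A): v_i(z)=0\ \ \forall i\}.
\]
By \eqref{eq:prod}, $H_R$ contains every Nash equilibrium. It is the union over $a\in A$ of the faces $\{z\in H: R_{i,a_i}(z)=0\ \forall i\}$ of $H$. It is therefore a nonempty \emph{polyhedron}, by which we mean a finite union of compact convex polytopes. A space is \emph{contractible} if its identity map is homotopic to a constant map.

Suppose that the game is repeated. Let $a(t)$ be the profile played in period $t$, and $z(t)$ the empirical distribution of $a(1),\dots,a(t)$. In the class $\mathcal R$ of \cite{VZ}, a player with some positive regret draws an action with positive regret according to the gradient of a potential, and otherwise plays a fixed default action. All we need about this class is that, almost surely,
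\begin{equation}\label{eq:R}
v_i(z(t))\to0\quad\text{and}\quad R_{i,a_i(t+1)}(z(t))\to0\qquad\text{for all } i.
\end{equation}
This follows from Proposition 1 and Remarks 1 and 2 of \cite{VZ}. These statements concern one player facing arbitrary opponents, so they hold for any $n$.

\section{Topology of the reduced Hannan set}\label{sec:top}

\subsection{An example}\label{sec:ex}

Consider game (i) of Fig.~\ref{fig}, and write $z=(z_{LL},z_{LR},z_{RL},z_{RR})$.

\begin{figure}[!htb]
\[
\begin{array}{c@{\qquad\qquad}c}
\begin{array}{c|cc} & L & R\\ \hline L&1&0\\ R&0&1\end{array}
&
\begin{array}{c|rrr} & L & C & R\\ \hline L&1&1&-2\\ C&0&0&0\\ R&-2&-2&1\end{array}
\\ \text{(i)} & \text{(ii)}
\end{array}
\]
\caption{Two symmetric games (payoffs of the row player).}\label{fig}
\end{figure}

The regrets of player 1 are $z_{RL}-z_{RR}$ and $z_{LR}-z_{LL}$. Those of player 2 are $z_{LR}-z_{RR}$ and $z_{RL}-z_{LL}$. Halfway between the two pure equilibria all regrets equal $-1/2$, so $H_R$ is not convex. It consists of four segments, which join the mixed equilibrium to
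\[
(1,0,0,0),\quad(0,0,0,1),\quad(\tfrac13,0,\tfrac13,\tfrac13),\quad(\tfrac13,\tfrac13,0,\tfrac13).
\]
Here $H_R$ is connected for a special reason: all regrets vanish at a completely mixed equilibrium, which thus belongs to every one of the faces. In general these faces have no common point.

\subsection{The reduced Hannan set is contractible}

\begin{thm}\label{thm:contr}
The reduced Hannan set of every finite game is contractible.
\end{thm}

The idea is that the maximal regrets can be steered independently of each other. For $\sigma\in\{-1,1\}^n$, let $\Gamma^\sigma$ be the game with payoffs $\sigma_iu_i$, and pick $z^\sigma$ in its Hannan set. In terms of the regrets of $\Gamma$,
\begin{equation}\label{eq:sign}
\sigma_iR_{i,k}(z^\sigma)\le0\qquad\text{for all } i \text{ and all } k\in A_i .
\end{equation}
If $\sigma$ lists the signs of the maximal regrets at $z$, a small move towards $z^\sigma$ brings all of them closer to zero. It remains to make such moves depend continuously on $z$.

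\begin{proof}[Proof of Theorem \ref{thm:contr}]
Let $U_\eps=\{z\in\Delta(A):|v_i(z)|\le\eps\ \forall i\}$. A polyhedron is a retract of one of its neighborhoods \cite[Appendix]{Hatcher}. By compactness, there are therefore $\eps>0$ and a continuous map $r:U_{2\eps}\to H_R$ which is the identity on $H_R$.

Let $\theta:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-\eps]$ and to $1$ on $[\eps,\infty)$. Given $z$, draw the signs $\sigma_i$ independently, with $\sigma_i=1$ with probability $\theta(v_i(z))$, and let $y(z)$ be the expectation of $z^\sigma$. The map $y$ is continuous. By \eqref{eq:sign}, all regrets of player $i$ at $y(z)$ are nonpositive if $v_i(z)\ge\eps$, and nonnegative if $v_i(z)\le-\eps$.

Let $K\ge\eps$ bound all $|R_{i,k}|$ on $\Delta(A)$, and let $\bar\alpha=\eps/(2K)$. For $0\le\alpha\le\bar\alpha$ put
\[
g_\alpha(z)=(1-\alpha)z+\alpha y(z).
\]
This move changes each regret by at most $\eps$. Hence $0\le v_i(g_\alpha(z))\le(1-\alpha)v_i(z)$ if $v_i(z)\ge\eps$, and $(1-\alpha)v_i(z)\le v_i(g_\alpha(z))\le0$ if $v_i(z)\le-\eps$. In all cases,
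\[
|v_i(g_\alpha(z))|\le\max\{2\eps,\ (1-\alpha)|v_i(z)|\}.
\]
Thus every $g_\alpha$ maps $U_{2\eps}$ into itself, and for $T$ large the iterate $g_{\bar\alpha}^T$ maps $\Delta(A)$ into $U_{2\eps}$. The maps $r\circ g_\alpha^T$, $0\le\alpha\le\bar\alpha$, restricted to $H_R$, form a homotopy that starts at the identity. The last one extends to a map from the convex set $\Delta(A)$ to $H_R$, so it is homotopic to a constant.
\end{proof}

\subsection{Generically, it is a ball}

The set found in Section \ref{sec:ex} has a branch point. This turns out to be a peculiarity of games in which some player has only two actions.

\begin{thm}\label{thm:ball}
Fix action sets with $|A_i|\ge3$ for all $i$. For all payoffs outside a closed set of Lebesgue measure zero, $H_R$ is homeomorphic to a closed ball. More precisely, one of the following holds:
\begin{itemize}
\item[(i)] $H$ is a single point;
\item[(ii)] there is a set $N'$ of at least two players such that each other player uses one and the same pure action throughout $H$, and $H_R$ is homeomorphic to a closed ball of dimension $\prod_{i\in N'}|A_i|-|N'|-1$.
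\end{itemize}
\end{thm}

To explain the proof we first identify the possible singular points. A \emph{multiplier} is a nonzero vector $\lambda=(\lambda_{i,k})_{i\in N,k\in A_i}$ such that, for each $i$, the numbers $\lambda_{i,k}$ are all nonnegative or all nonpositive, and
\[
G_\lambda(a):=\sum_{i,k}\lambda_{i,k}R_{i,k}(a)\ge0\qquad\text{for all } a\in A.
\]
A point $z\in H_R$ is \emph{critical} if there is a multiplier $\lambda$ such that $R_{i,k}(z)=0$ whenever $\lambda_{i,k}\neq0$.\footnote{Nonnegative multipliers are the coarse analog of the dual vectors used in the study of correlated equilibria \cite{HS,V10}. Here each player's sign is free.} In Section \ref{sec:ex} the branch point is critical, with $\lambda_{1,k}=1$ and $\lambda_{2,k}=-1$ for all $k$. The next result needs neither genericity nor three actions.

\begin{prop}\label{prop:ball}
If $H_R$ has no critical point, then it is homeomorphic to a closed ball of dimension $|A|-n-1$.
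\end{prop}

The proof, in Appendices A.1 and A.2, deforms each player's maximal regret into the average of her regrets, which is linear. Without critical points, this deformation preserves the homotopy types of $H_R$ and of its boundary. An induction on dimension shows that $H_R$ is a manifold, and the Poincar\'e theorem identifies it. Theorem \ref{thm:ball} then follows from a count of equations (Appendix A.3). In a generic game, a multiplier either involves at most one action per player or is attached to a $2\times2$ subgame. With three actions, a critical point of the first kind allows us to remove some players from the game, and one of the second kind forces $H$ to be a point.

\subsection{Applications and comments}

\noindent\textbf{(a)} By Theorem \ref{thm:contr}, any two Nash equilibria are joined by a polygonal path of correlated actions along which every player earns exactly her best-reply payoff. For the same reason, what holds on one part of $H_R$ may be forced to hold on all of it.

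\begin{cor}\label{cor:conv}
Let $B=\prod_iB_i$ contain the support of a Nash equilibrium. Assume that
\[
z\in H\ \text{ and }\ \max_{k\in B_i}R_{i,k}(z)=0\ \ \forall i\qquad\Longrightarrow\qquad R_{i,k}(z)<0\ \ \forall i,\ \forall k\notin B_i .
\]
Then under every dynamics in class $\mathcal R$, almost surely, $a(t)\in B$ for all large $t$.
\end{cor}

\begin{proof}
The left-hand condition defines a nonempty closed subset of $H_R$. By assumption it coincides with the subset of $H_R$ defined by the right-hand condition, which is relatively open. As $H_R$ is connected, this subset is all of $H_R$. By compactness, the regrets for actions outside the $B_i$ are below some $-\delta<0$ on a neighborhood of $H_R$. By \eqref{eq:R}, these actions are played finitely often.
\end{proof}

Proposition 3 of \cite{VZ} gives local attraction for sets closed under rational behavior. Corollary \ref{cor:conv} asks for a different closure property, and its conclusion is global. When $B$ is a single profile, the assumption can be checked by linear programming on one face of $H$.

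For example, take three players with $A_i=\{0,1\}$ and, with indices modulo 3,\footnote{This game encodes a complementarity problem with a cyclic P-matrix, of the kind considered in \cite{SW}. The link between such problems and zero regret is due to \cite{AZ}.}
\[
u_i(a)=a_i\,(1-4a_{i+1}+16a_{i+1}a_{i+2}).
\]
No action is dominated, and best replies can cycle: $100\to110\to010\to\cdots$. The profile $111$ is an equilibrium. One checks that $R_{i,1}=w+R_{i,0}+4R_{i+1,0}$, where $w(a)=1+64a_1a_2a_3$. If $R_{i,1}(z)=0$ for all $i$, this gives $R_{i,0}(z)=-w(z)/5<0$. Hence every dynamics in class $\mathcal R$ eventually plays $111$. The same reasoning with $H$ in place of $H_R$ would fail. The uniform distribution on $\{100,010,001\}$ is in $H$, and action $0$ is each player's unique best reply to it.

\medskip\noindent\textbf{(b)} Theorem \ref{thm:ball} fails with two actions, since the four segments of Section \ref{sec:ex} persist in all nearby games.\footnote{Suppose the gains from matching $L$ and $R$ are $\alpha,\beta>0$ for player 1 and $\gamma,\delta>0$ for player 2. Multiplying the coordinates of $z$ by $\alpha\gamma,\beta\gamma,\alpha\delta,\beta\delta$ and normalizing brings us back to game (i).} Its proof shows that when two-action players are allowed, the conclusion can fail in a generic game only in one situation. There must be a Nash equilibrium in which exactly two players randomize, over two actions each, and one of them has no other action.

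\medskip\noindent\textbf{(c)} Without genericity, arbitrary singularities occur, even with two players. Let $\mathcal K$ be a finite simplicial complex, and choose for each vertex $p$ a maximal face $\tau(p)$ containing it. Player 1 picks a vertex $p$ or an outside option, and player 2 picks a maximal face $\tau$. The outside option gives both players $0$. Otherwise player 1 gets $0$ if $\tau=\tau(p)$, player 2 gets $0$ if $p\in\tau$, and the remaining payoffs are $-1$. Then $H$ is the simplex spanned by the profiles $(p,\tau(p))$ and those with the outside option. On $H$ we have $v_1=0$, while $v_2=0$ if and only if the vertices in use lie in a common face. So $H_R$ is the join of $\mathcal K$ with a simplex. We do not have a classification up to homeomorphism that covers nongeneric games.

\medskip\noindent\textbf{(d)} Theorem \ref{thm:contr} does not hold for the set of correlated equilibria that belong to $H_R$, whose computation is also studied in \cite{AZ}. In game (ii) of Fig.~\ref{fig}, this set contains $(L,L)$ and $(R,R)$, and $(L,L)$ is isolated in it. Indeed, at a nearby point of the set both players have zero regret for $L$. In a correlated equilibrium, this requires $L$ to be a best reply given each recommendation. As $L$ and $R$ are never best replies together, $R$ is not recommended. But then $L$ is the only best reply.

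\section{Payoffs}\label{sec:pay}

One might expect Theorem \ref{thm:contr} to reflect some weak form of convexity, such as being star-shaped. The next result shows that it does not. For instance, the payoffs of two of the players may range over the boundary of a square.

\begin{thm}\label{thm:pay}
A set $E\subset\R^d$ is of the form $\{(u_1(z),\dots,u_d(z)):z\in H_R\}$ for some finite game with at least $d$ players if and only if it is a nonempty connected polyhedron. The game can be chosen with $d+2$ players.
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{thm:contr}. Conversely, write $E=E_1\cup\dots\cup E_T$, where the $E_t$ are polytopes and consecutive ones intersect. This is possible, with repetitions, because $E$ is connected. Pick $e_0\in E_1$, $e_T\in E_T$, and $e_t\in E_t\cap E_{t+1}$ for $0<t<T$.

Let $Y$ be the convex hull of $E$. Triangulate $Q=[0,T]\times Y$ so that all the sets $\{t\}\times Y$ and $\{t-\frac12\}\times E_t$ are subcomplexes. Send the vertices in $\{t\}\times Y$ to $e_t$, each vertex $(t-\frac12,y)$ with $y\in E_t$ to $y$, and the other vertices in $(t-1,t)\times Y$ to $e_t$. Extend affinely on each simplex. The resulting map $f$ sends $[t-1,t]\times Y$ onto $E_t$, so $f(Q)=E$.

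Every continuous piecewise affine function on a polytope is a difference of two maxima of finitely many affine functions \cite{Melzer}. Taking for $h$ the sum of the $d$ subtracted terms, we can write $f_j=g_j-h$ for $j=1,\dots,d$, where $g_1,\dots,g_d,h$ are all such maxima.

In the game, player $j\le d$ chooses one of the affine functions $\gamma_j$ that define $g_j$. Player $d+1$ chooses one of the affine functions $\chi$ that define $h$, and player $d+2$ chooses an extreme point $q$ of $Q$. The payoffs are
\[
u_j=\gamma_j(q)-\chi(q),\qquad u_{d+1}=\chi(q),\qquad u_{d+2}=0 .
\]
If $\bar q$ is the mean of $q$ under $z$, then $v_j(z)=g_j(\bar q)-\mathbb E_z[\gamma_j(q)]$ and $v_{d+1}(z)=h(\bar q)-\mathbb E_z[\chi(q)]$. So $z\in H_R$ implies $u_j(z)=f_j(\bar q)$ for all $j\le d$. Every $\bar q\in Q$ occurs: a lottery with mean $\bar q$ and best replies to it form a Nash equilibrium.
\end{proof}

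\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Common zeros of maxima of linear forms}

We use three theorems on topological manifolds.
\begin{itemize}
\item[(T1)] A closed $p$-manifold that is homotopy equivalent to $S^p$ is homeomorphic to $S^p$. This is classical for $p\le2$, and due to Perelman for $p=3$ (see \cite{MT}), Freedman \cite{Freedman} for $p=4$, and Newman \cite{Newman} for $p\ge5$.
\item[(T2)] The boundary of a compact manifold has a collar neighborhood \cite{Brown62}.
\item[(T3)] A $(p-1)$-sphere embedded in $S^p$ with a collar on both sides divides $S^p$ into two closed balls \cite{Brown60}.
\end{itemize}

Let $V$ be a Euclidean space of dimension $d\ge1$. A \emph{system} $F=(F_1,\dots,F_m)$, $m\ge1$, consists of functions $F_i=\max_k\ell_{i,k}$, each given by a nonempty finite family of linear forms on $V$. Let
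\begin{align*}
D(F)&=\{y:\ |y|=1,\ F_1(y)=\dots=F_{m-1}(y)=0,\ F_m(y)\le0\},\\
\Sigma(F)&=\{y\in D(F):\ F_m(y)=0\}.
\end{align*}
At a point $y$ with $F(y)\le0$, a form is \emph{active} if it vanishes at $y$. For each $i$ with $F_i(y)=0$, choose $\xi_i$ in the convex hull of the active forms of $F_i$. The system is \emph{regular at $y$} if every such choice is linearly independent. Finally, let $\bar\ell_i$ be the average of the forms of $F_i$. For $s\in[0,1]$, let $F^s$ be the system with forms $\ell^s_{i,k}=(1-s)\ell_{i,k}+s\bar\ell_i$.

\begin{lem}\label{lem:sys}
Assume that (i) $F$ is regular at every point of $D(F)$, and (ii) $F^s$ is regular at $0$ for every $s\in(0,1]$. Then $m\le d$, and $D(F)$ is a topological closed ball of dimension $d-m$ with boundary $\Sigma(F)$.
\end{lem}

All forms are active at $0$, so a system that is regular at $0$ satisfies both assumptions.\footnote{In that case the statement on $\Sigma(F)$ is closely related to the theorem that the common tangent hyperplanes of suitably separated convex bodies form a sphere \cite{Cappell,Castillo}. We need a version with boundary, under the weaker assumptions (i) and (ii). The iteration in Step 1 follows the classical scheme of Graves \cite{Graves}.}

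\begin{proof}
By (ii) the forms $\bar\ell_i$ are independent. So $m\le d$, and $D(F^1)$ is a hemisphere of dimension $d-m$ with boundary $\Sigma(F^1)$. When $d=m$ these are a point and the empty set.

\medskip\noindent\emph{Step 1: the homotopy types of $D(F^s)$ and $\Sigma(F^s)$ do not depend on $s$.}
Let $X_s$ denote either $D(F^s)$ for all $s$, or $\Sigma(F^s)$ for all $s$. Put $e_i^s=F_i^s$, except that $e_m^s=\max(F_m^s,0)$ in the first case. Let $\rho_s=\max_i|e_i^s|$, so that $X_s=\{y:|y|=1,\ \rho_s(y)=0\}$. Let $L\ge1$ bound the norms of all forms, and let $Q=\{y:1/2\le|y|\le3/2\}$.

We claim that there are $\eta>0$ and $M\ge1$ with the following property. For all $s\in[0,1]$, $\sigma\in\{-1,1\}^m$ and $y\in Q$ with $\rho_s(y)\le\eta$, some vector $Y$ with $|Y|\le M$ satisfies
\begin{equation}\label{eq:steer}
\sigma_i\ell^s_{i,k}(Y)\le-1\qquad\text{for all $(i,k)$ such that }\ell^s_{i,k}(y)\ge-\eta .
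\end{equation}
Otherwise the property fails for $\eta=1/j$ and $M=j$, at some $(s_j,\sigma^j,y_j)$. Along a subsequence, $\sigma^j=\sigma$ and the set of pairs $(i,k)$ in \eqref{eq:steer} are constant, and $(s_j,y_j)\to(s,y)$. Then $\rho_s(y)=0$, the system $F^s$ is regular at $y$, and the forms indexed by these pairs are active there. By regularity, $0$ is not in the convex hull of the corresponding forms $\sigma_i\ell^s_{i,k}$. By separation, they are all at most $-2$ at some $Y$. This $Y$ works for large $j$, a contradiction.

Fix $s$. For $y\in Q$ with $0<\rho_s(y)\le\eta$, call $Y$ \emph{good for $y$} if $|Y|\le M$ and
\[
\operatorname{sgn}(e^s_i(y))\,\ell^s_{i,k}(Y)\le-1\quad\text{whenever }|e^s_i(y)|\ge\rho_s(y)/2\text{ and }\ell^s_{i,k}(y)\ge-\eta .
\]
The good vectors form a nonempty convex set, and a vector that is good for $y$ is good for all nearby points. A partition of unity thus gives a continuous choice $Y(y)$ of good vectors. Let $\alpha=1/(4LM)$ and
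\[
g(y)=y+\alpha\rho_s(y)Y(y),
\]
extended continuously by $g(y)=y$ where $\rho_s(y)=0$. Write $\rho=\rho_s(y)$, and suppose $\rho>0$. The move from $y$ to $g(y)$ changes each form by at most $\rho/4$. There are three cases.
\begin{itemize}
\item If $|e_i^s(y)|<\rho/2$, then $|e_i^s(g(y))|\le3\rho/4$.
\item If $e_i^s(y)\ge\rho/2$, the forms of $F_i^s$ with value at least $-\eta$ decrease by at least $\alpha\rho$, and the others remain negative. So $0<e_i^s(g(y))\le(1-\alpha)\rho$.
\item If $e_i^s(y)\le-\rho/2$, a maximizing form has value at least $-\rho\ge-\eta$, hence increases by at least $\alpha\rho$. So $-(1-\alpha)\rho\le e_i^s(g(y))<0$.
\end{itemize}
Therefore $\rho_s(g(y))\le(1-\alpha)\rho_s(y)$. Let $\delta=\min\{\eta,1/(4M)\}$ and
\[
W_s=\{y:\ 3/4\le|y|\le5/4,\ \rho_s(y)\le\delta\}.
\]
The iterates of $y\in W_s$ travel a total distance of at most $M\rho_s(y)\le1/4$. So they remain in the domain of $g$, and converge uniformly to zeros of $\rho_s$. Normalizing the limit gives a retraction $r_s:W_s\to X_s$, which moves each unit vector $y$ by at most $2M\rho_s(y)$.

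Now let $|s-s'|\le\eps:=\delta/(8L^2M)$. On $X_s$ we have $\rho_{s'}\le2L\eps$, so $r_{s'}$ maps $X_s$ to $X_{s'}$ and moves points by at most $4LM\eps$. The same holds with $s$ and $s'$ exchanged. For $y\in X_s$, the segment from $y$ to $r_s(r_{s'}(y))$ has length at most $\delta/L$, and therefore lies in $W_s$. Applying $r_s$ to these segments shows that $r_s\circ r_{s'}$ is homotopic to the identity of $X_s$. By symmetry, $X_s$ and $X_{s'}$ are homotopy equivalent. This proves Step 1.

\medskip\noindent\emph{Step 2: $D(F)$ is a manifold of dimension $d-m$ with boundary $\Sigma(F)$.}
We argue by induction, assuming the lemma in dimensions below $d$. Fix $p\in D(F)$. Keep only the functions $F_i$ that vanish at $p$, and only their active forms, and restrict them to $p^\perp$. This gives a system $\tilde F$, which is regular at $0$ by (i), because active forms vanish on $p$. For small $y\in p^\perp$ we have $F_i(p+y)=\tilde F_i(y)$ for the functions that were kept. We use the chart $y\mapsto(p+y)/|p+y|$ of the unit sphere, and agree that the cone over the empty set is $\{0\}$.

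If $F_m(p)=0$, then near $p$ the pair $(D(F),\Sigma(F))$ is the cone over $(D(\tilde F),\Sigma(\tilde F))$. By induction, this is a half-space of dimension $d-m$ with its boundary. If $F_m(p)<0$ and $m\ge2$, then $\tilde F$ has $m-1$ functions, and near $p$ the set $D(F)$ is the cone over $\Sigma(\tilde F)$. By induction, this cone is homeomorphic to $\R^{d-m}$. If $F_m(p)<0$ and $m=1$, then $D(F)$ contains a neighborhood of $p$ in the sphere. For $d=1$ only this last case can occur, which starts the induction.

\medskip\noindent\emph{Step 3: conclusion.}
By Step 1, $D(F)$ is contractible and $\Sigma(F)$ has the homotopy type of $S^{d-m-1}$. If $d=m$, then $D(F)$ is a point. Otherwise $\Sigma(F)$ is a sphere by Step 2 and (T1). Glue a ball to $D(F)$ along this sphere. The result is a closed manifold made of two contractible pieces, whose common boundary has a collar on both sides by (T2). It is thus homotopy equivalent to the suspension of $\Sigma(F)$, and is a sphere by (T1). By (T3), $D(F)$ is a ball.
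\end{proof}

\subsection{Proof of Proposition \ref{prop:ball}}

Take $V=\R^A$, $F_i=v_i$ for $i\le n$, and $F_{n+1}(z)=\max_a(-z(a))$. Radial projection identifies $D(F)$ with $H_R$. So it suffices to check the two assumptions of Lemma \ref{lem:sys}.

A failure of regularity of $F^s$ is a nontrivial identity between linear forms,
\[
\sum_{i\le n}w_i\sum_kx_i(k)R_{i,k}(z)=w_{n+1}\sum_a\mu(a)z(a)\qquad\text{for all } z\in\R^A,
\]
with $x_i\in\Delta(A_i)$ and $\mu\in\Delta(A)$. (We take $w_{n+1}=0$ if $F_{n+1}$ does not vanish at the point considered.) Changing all signs if necessary, assume $w_{n+1}\ge0$. Since $\mu\ne0$, some $w_i$ with $i\le n$ is nonzero. Hence $\lambda_{i,k}=w_ix_i(k)$ defines a multiplier.

If $s=0$ and regularity fails at a point of $H_R$, each $x_i$ is supported by actions with zero regret there. That point is then critical. This proves (i).

If $s>0$, each $x_i$ can be taken with full support. Let $\sigma_i=-1$ if $w_i<0$ and $\sigma_i=1$ otherwise, and let $z$ be a Nash equilibrium of $\Gamma^\sigma$. All terms of $G_\lambda(z)$ are nonpositive, and their sum is nonnegative. So all regrets of the players with $w_i\ne0$ vanish at $z$. The other players have $\sigma_i=1$, hence $v_i(z)=0$ by \eqref{eq:prod}. Thus $z$ is a critical point of $H_R$. This proves (ii).\qed

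\subsection{Proof of Theorem \ref{thm:ball}}

The \emph{type} of a multiplier is the vector of signs, in $\{-1,0,1\}$, of its coordinates. Whether a multiplier makes a given point critical depends only on its type. The set $S_\tau$ of games that have a multiplier of type $\tau$ is semi-algebraic, so its boundary is closed and has measure zero.\footnote{See \cite[Chapter 2]{BCR} for this fact and for the properties of dimension used in Lemma \ref{lem:count}. A related count of supports is used in \cite{RSY} to decide when Nash equilibria are extreme among correlated equilibria.} Call a game \emph{generic} if:
\begin{itemize}
\item[(G1)] no player has the same payoff at two different pure profiles;
\item[(G2)] the game is not on the boundary of any $S_\tau$;
\item[(G3)] the analog of (G2) holds in each game obtained by fixing pure actions for some of the players.
\end{itemize}
The remaining games form a closed set of measure zero.

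Given a multiplier $\lambda$, let $I$ be the set of players $i$ for whom some $\lambda_{i,k}$ is nonzero. For $i\in I$ write $\lambda_{i,k}=w_ix_i(k)$, where $w_i\ne0$ and $x_i\in\Delta(A_i)$ has support $B_i$. Let $x_I=(x_i)_{i\in I}$, let $A_{-I}=\prod_{i\notin I}A_i$ (a singleton if $I=N$), and let $B=\prod_{i\in I}B_i\times A_{-I}$. By \eqref{eq:prod}, the nonnegative function $G_\lambda$ has mean zero under $(x_I,a_{-I})$ for each $a_{-I}\in A_{-I}$. Hence
\begin{equation}\label{eq:zero}
G_\lambda=0\quad\text{on } B .
\end{equation}

\begin{lem}\label{lem:strict}
In a generic game, any multiplier can be replaced by one of the same type such that $G_\lambda>0$ outside $B$. For such a multiplier, for all $i\in I$ and $a_{-I}\in A_{-I}$,
\begin{equation}\label{eq:dev}
R_{i,k}(x_I,a_{-I})=0\ \text{ if } k\in B_i,\qquad w_iR_{i,k}(x_I,a_{-I})<0\ \text{ if } k\notin B_i .
\end{equation}
\end{lem}

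\begin{proof}
For each $i\in I$, add $\eps\operatorname{sgn}(w_i)$ to $u_i(a)$ whenever $a_i\notin B_i$. By (G2), for small $\eps>0$ the new game has a multiplier $\lambda'$ of the same type. In terms of the original game, this means that
\[
G_{\lambda'}(a)\ge\eps\sum_{i\in I:\,a_i\notin B_i}|w_i'|\qquad\text{for all } a .
\]
This proves the first statement. For the second, evaluate $G_\lambda$ at the product distribution obtained from $(x_I,a_{-I})$ by replacing $x_i$ with $k$. By \eqref{eq:prod} only the terms of player $i$ remain, and they add up to $-w_iR_{i,k}(x_I,a_{-I})$. This distribution is supported in $B$ if $k\in B_i$, and outside $B$ otherwise.
\end{proof}

\begin{lem}\label{lem:count}
Let $\lambda$ be a multiplier of a generic game, and let $J=\{i\in I:|B_i|\ge2\}$. Either $J$ is empty, or $I=N$, $|J|=2$, and $|B_j|=2$ for both $j\in J$.
\end{lem}

\begin{proof}
Assume $J\neq\emptyset$, and let $b=\prod_{j\in J}|B_j|$. For functions on $B$, let $P_j$ be the operator that averages over the action of player $j$ according to $x_j$. Then \eqref{eq:zero} reads
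\[
\sum_{j\in J}w_j(\mathrm{Id}-P_j)u_j=0\quad\text{on } B .
\]
The $P_j$ are commuting projections. By telescoping, the sum of the ranges of the $\mathrm{Id}-P_j$ contains the range of $\mathrm{Id}-\prod_jP_j$, whose dimension is $(b-1)|A_{-I}|$. So, for fixed $(\lambda_{j,k})_{j\in J}$, the equation confines the payoffs to a subspace of at least that codimension. Up to scale, $(\lambda_{j,k})_{j\in J}$ has $\sum_{j\in J}|B_j|-1$ free parameters. By (G2), the set of games with a multiplier of this type has full dimension. Therefore
\[
(b-1)\,|A_{-I}|\le\sum_{j\in J}|B_j|-1 .
\]
A product of integers at least $2$ is at least their sum, with equality only for a single integer or for $2\times2$. Hence $I=N$, and either $|J|=1$ or we are in the stated case. If $J=\{j\}$, then $u_j$ is constant on $B$, contrary to (G1).
\end{proof}

We now prove the theorem for generic games by induction on $n$. For $n=1$, $H$ is a point by (G1). Let $n\ge2$. If there is no critical point, Proposition \ref{prop:ball} gives alternative (ii) with $N'=N$. Otherwise let $z$ be critical, with a multiplier chosen as in Lemma \ref{lem:strict}. Since $G_\lambda(z)=0$, the support of $z$ is contained in $B$.

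\medskip\noindent\emph{Case 1: $J$ is empty.}
Then $x_I$ is pure and $z$ is a mixture of profiles $(x_I,a_{-I})$. For $i\in I$ and $k\notin B_i$, we have $w_iR_{i,k}(z)<0$ by \eqref{eq:dev}, while $R_{i,k}(z)\le0$. So $w_i>0$ for all $i\in I$. It follows that $G_\lambda\le0$ on $H$, and so every element of $H$ is supported in $B$. Moreover, by \eqref{eq:dev}, $v_i=0$ on $\Delta(B)$ for all $i\in I$.

If $I=N$, then $H$ is a point. Otherwise $H$ and $H_R$ are identified with the corresponding sets of the game that the players outside $I$ face when $x_I$ is fixed. That game is generic, and the induction hypothesis applies.

\medskip\noindent\emph{Case 2: $I=N$ and $B$ is a $2\times2$ subgame, say between players 1 and 2.}
Write $x=x_I$. We claim that $x$ is the only $z'\in\Delta(B)$ such that $R_{j,k}(z')=0$ for $j=1,2$ and $k\in B_j$. Let $B_1=\{k,k'\}$. Omitting the fixed actions of the other players,
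\[
R_{1,k}(z')=\sum_{l\in B_2}z'(k',l)\,[u_1(k,l)-u_1(k',l)].
\]
The vector of payoff differences is nonzero by (G1), and orthogonal to $x_2$ by \eqref{eq:dev}. So row $k'$ of $z'$ is proportional to $x_2$. The same holds for row $k$, and likewise both columns are proportional to $x_1$. This proves the claim.

In particular $z=x$. Since $|A_i|\ge3$, every player has an action outside $B_i$.\footnote{This is the only place where a third action is used, and only for players 1 and 2. This justifies comment (b).} As $x\in H$, \eqref{eq:dev} gives $w_i>0$ for all $i$. Now let $z'\in H$. All terms of $G_\lambda(z')$ are nonpositive and their sum is nonnegative, so they all vanish. Thus $z'$ is supported in $B$, and $z'=x$ by the claim. So $H$ is a point.\qed

\end{document}
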